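\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}[section]
\allowdisplaybreaks

\begin{document}

\title{Sublinear-time Estimation of Moments and All Symmetric Norms\\ using Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a set of $n$ weighted elements that can be sampled with probabilities proportional to their weights. Bhattacharya and Pradhan estimate the $t$-th moment of the weights, or equivalently their $\ell_t$ norm, from $O((\sqrt n/\eps+n^{1-1/t}/\eps^2)\ln 1/\delta)$ samples for $t>1$. Fan and Shin improved the dependence on $\eps$ for integer $t$. We extend these results from $\ell_t$ to \emph{every symmetric norm}, with a single algorithm that is not told the norm. It outputs one vector, which with probability $1-\delta$ approximates, simultaneously, all norms whose \emph{block-density} parameter is within the sample budget. We also prove a lower bound for each individual norm. In the sublinear range the two bounds agree up to an absolute constant when $\delta\le\eps$, and up to a factor $O(\ln 1/\eps)$ for all $\delta$. For moments, Orlicz norms of polynomial growth and other examples, they agree up to a constant for all $\delta$. In particular, for every real $t\ge1$, all moments of order between $1$ and $t$ can be estimated together with the number of samples that is optimal for the $t$-th moment alone.
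\end{abstract}

\section{Introduction}

Consider a set $A$ of $n$ elements with weights $w:A\to[0,\infty)$ and total weight $W>0$. A \emph{proportional sample} is a pair $(a,w(a))$, where $a$ is drawn with probability $w(a)/W$, independently of the other samples. The algorithm knows $n$ but not $W$. The \emph{moment estimation} problem asks for an approximation of $S_t=\sum_{a\in A}w(a)^t$ from few samples.

For fixed $t\ge 1$, this amounts to approximating $\|w\|_t$. Many other summaries of the weights are norms too. Examples are the total weight of the $r$ heaviest elements, rank-weighted sums, and Orlicz norms such as the Huber norm. All of them are \emph{symmetric}: their values do not change when coordinates are permuted or negated. This leads to the following problem.

\begin{defn}[$(\eps,\delta)$-Norm Estimation]
Let $\|\cdot\|$ be a symmetric norm on $\R^n$, $\eps\in(0,1)$ and $\delta\in(0,1/3]$. An algorithm computes an $(\eps,\delta)$-estimate of the norm if, on every input $w$, its output lies in $(1\pm\eps)\|w\|$ with probability at least $1-\delta$.
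\end{defn}

Throughout the paper we write
\[
L=\ln(1/\delta),\qquad K=L/\eps^2 .
\]
For the $\ell_1$ norm and constant $\delta$, Beretta and T\v{e}tek \cite{BT} showed that the sample complexity is $\Theta(\sqrt n/\eps)$. The main theorem of Bhattacharya and Pradhan \cite{BP} gives the upper bound $O(L\sqrt n/\eps+Kn^{1-1/t})$ for $t>1$. For integer $t\ge2$ and constant $\delta$, Fan and Shin \cite{FS} reduced this to $O(n^{1-1/t}/\eps^{2/t})$. These algorithms rely on $S_t$ being a sum over the elements. A general symmetric norm is a maximum of possibly infinitely many rank-weighted sums, and we know of no earlier bounds for general norms in this model.

\subsection{Our contributions}

\subsubsection{Norm estimation using proportional sampling}

A \emph{block} of an input $w$ is a nonempty set $B\subseteq A$ of elements that have a common weight $x>0$. Let $w_{-B}$ be $w$ with the weights in $B$ set to zero. The size, sampling probability and influence of the block are
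\[
k=|B|,\qquad p=\frac xW,\qquad \gamma=1-\frac{\|w_{-B}\|}{\|w\|}.
\]

\begin{defn}[Block density]
The block density of a symmetric norm is $\Gamma=\Gamma_1+\Gamma_2$, where
\[
\Gamma_1=\sup_{w,\,|B|=1}\ \frac Lp\min\Big\{1,\frac\gamma\eps\Big\},
\qquad
\Gamma_2=\sup_{w,\,B}\ \frac1p\ln\Big(1+\frac{K\gamma^2}{k}\Big).
\]
We define $\Gamma^-$ in the same way, with the logarithm replaced by $\min\{L,\ln(1+K\gamma^2/k)\}$.
\end{defn}

The term $\Gamma_1$ is the cost of finding one influential element. The term $\Gamma_2$ is the cost of counting the members of an influential block. Our main theorem says that only one further cost arises, that of estimating $W$.

\begin{thm}\label{thm:upper}
There is an algorithm that, given $n,\eps,\delta$ and $m\ge K+\sqrt{nK}$, takes $O(m)$ proportional samples and outputs a vector $\hat w\in\R^n$ such that
\[
\Pr\Big[\ \|\hat w\|\in(1\pm\eps)\|w\|\ \text{ for every symmetric norm with }\Gamma\le m\ \Big]\ge1-\delta .
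\]
The hidden constant is absolute.
\end{thm}

The lower bound applies even to algorithms designed for a single norm.

\begin{thm}\label{thm:lower}
Suppose that
\begin{equation}\label{eq:range}
\eps\le1/200,\qquad \delta\le1/10,\qquad K\le n/256 .
\end{equation}
For every symmetric norm, an $(\eps,\delta)$-estimate requires $\Omega(\sqrt{nK}+\Gamma^-)$ proportional samples. The hidden constant is absolute.
\end{thm}

At $K=n/256$ this bound is already linear in $n$, so the last condition in \eqref{eq:range} excludes no sublinear algorithm. Since $\ln(1+K)\le L+2\ln(1/\eps)$, we have
\[
\Gamma^-\le\Gamma\le\Big(1+\frac{2\ln(1/\eps)}{\ln(1/\delta)}\Big)\Gamma^- .
\]
Hence, in the range \eqref{eq:range}, \emph{every symmetric norm has sample complexity $\Theta(\sqrt{nK}+\Gamma)$ when $\delta\le\eps^{\Omega(1)}$}. For larger $\delta$ our bounds for a general norm may differ by a factor $O(\ln1/\eps)$. There is no such gap in the examples below.

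\subsubsection{Moment estimation and other examples}

\begin{thm}\label{thm:moments}
Fix a real $t\ge1$. Using
\[
O\Big(K+\sqrt{nK}+n^{1-1/t}\big(K^{1/t}+L\eps^{-1/t}\big)\Big)
\]
proportional samples, one can estimate all the moments $S_{t'}$, $1\le t'\le t$, so that with probability $1-\delta$ all of them are correct within a factor $1\pm\eps$. In the range \eqref{eq:range}, this bound is optimal up to a constant factor even for $S_t$ alone.
\end{thm}

Let $\phi(k)$ be the norm of a vector with $k$ ones and $n-k$ zeros, and let $w_1\ge\dots\ge w_n$ be the sorted weights. For a convex, strictly increasing $f$ with $f(0)=0$, the Orlicz norm of $w$ is $\inf\{\alpha>0:\sum_a f(w_a/\alpha)\le1\}$. In this case $\phi(z)=1/f^{-1}(1/z)$, and we use this formula for all real $z\ge1$.

\begin{thm}\label{thm:examples}
In the range \eqref{eq:range}, the following sample complexities are tight up to constant factors, and are attained by the algorithm of Theorem~\ref{thm:upper}.
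\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
Norm & Sample complexity\\ \hline
any symmetric norm, $\eps$ fixed & $\sqrt{nL}+Ln\phi(1)/\phi(n)$\\
Orlicz, with $f(x)/x^q$ nonincreasing for a fixed $q$ & $\sqrt{nK}+\frac{n}{\phi(n)}\big(\phi(K)+L\phi(1/\eps)\big)$\\
top-$r$ norm $\sum_{i\le r}w_i$, with $K\le r\le n$ & $\sqrt{nK}+Kn/r$\\
Lorentz norm $\sum_i i^{1/t-1}w_i$, with $t\ge2$ fixed and $\eps\ge n^{-1/t}$ & $n^{1-1/t}L/\eps$
\end{tabular}
\end{center}
\end{thm}

\paragraph*{Significance of our results and comparisons with known results}
\begin{itemize}
\item {\bf Moments.} For $t>1$, the bound of Theorem~\ref{thm:moments} is at most that of \cite{BP}, up to a constant, and it is polynomially smaller in $1/\eps$ when the term $Kn^{1-1/t}$ dominates their bound and $K\le n$. It is incompatible with the lower bound $\Omega(Kn^{1-1/t})$ stated in \cite{BP}. Fan and Shin \cite{FS} already showed that this lower bound fails in part of its stated range.

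For a single integer $t\ge2$ and constant $\delta$, the rate $n^{1-1/t}\eps^{-2/t}$ is due to \cite{FS}. Their algorithm with the median trick takes $O(Ln^{1-1/t}\eps^{-2/t})$ samples. In the range \eqref{eq:range} we save a factor of order $\min\{L^{1-1/t},\eps^{-1/t}\}$ over this, and we cover all real orders together. Their algorithm has two advantages: it does not need $n$, and it has a better bound when $\eps<n^{-1/2}$.

\item {\bf General norms.} The main new points are that the bounds hold for each symmetric norm, and that estimating all norms of block density at most $m$ costs no union-bound factor. The norm can therefore be chosen after seeing the samples. The examples also show that the dependence on $\eps$ is not determined by the order of $\phi$. The $\ell_t$ norm and the Lorentz norm both have $\phi(k)=\Theta(k^{1/t})$, but for $t>2$ their complexities scale as $\eps^{-2/t}$ and $\eps^{-1}$.
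\end{itemize}

\subsection{Techniques}

The algorithm keeps each sampled element once and gives it a fractional multiplicity, the inverse of its estimated probability of being seen. This is the weighting of Horvitz and Thompson \cite{HT}, which Fan and Shin \cite{FS} applied to moments. We use it to rebuild the whole sorted weight vector.

The new part is the analysis. We move the multiplicities linearly from their true values to their estimated values and differentiate the norm along this path. If a supporting functional of the norm had a large entry at a rank where the counts are noisy, raising a few coordinates would create a block of density more than $\Gamma$. So the supporting functionals of all the relevant norms lie below a common envelope. The errors of all these norms are then bounded by one random variable, which we control by the martingale method of Yurinskii \cite{Y}.

The lower bounds use the second moment method for mixtures (see \cite{IS}). Deleting a random subset of equal weights is the hard perturbation in \cite{BT,FS}. For a general norm we do not know at which block size such a deletion matters, so we apply it along a chain of inputs.

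\subsection{Related Works}

Sum estimation from proportional samples goes back to Motwani, Panigrahy and Xu \cite{MPX}. Aliakbarpour et al.\ \cite{ABG} used random edges to count stars, a problem close to moment estimation. Bhattacharya, Mondal and Pradhan \cite{BMP} give instance-dependent bounds for sums and moments, with an $\eps^{-2}$ dependence on the accuracy. Block density is in the spirit of the moment-density parameter of \cite{BP}, but it also accounts for the size of the block. The passage from $\ell_t$ to all symmetric norms was made for data streams by B\l{}asiok et al.\ \cite{BBCKY}, with a different parameter. For samples that do not reveal weights, estimators that serve many symmetric properties at once appear in \cite{VV,ADOS}.

\section{Preliminaries}

Hidden constants are absolute in Sections 2--4. We use Chernoff bounds and the following standard properties of symmetric norms.

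\begin{fact}\label{fact:norm}
Let $\|\cdot\|$ be a symmetric norm and let $u\ge0$ be a nonzero vector.
\begin{enumerate}
\item[(i)] If $u\le v$ coordinatewise, then $\|u\|\le\|v\|$.
\item[(ii)] Replacing some coordinates of $u$ by their average does not increase the norm. In particular, $\|u\|\ge\|u\|_1\phi(n)/n$.
\item[(iii)] If $u$ is nonincreasing, there are $g_1\ge\dots\ge g_n\ge0$ with $\langle g,u\rangle=1$ and $\langle g,v\rangle\le\|v\|/\|u\|$ for all $v$. We call $g$ a \emph{supporting vector} at $u$, and we set $g_i=0$ for $i>n$.
\end{enumerate}
\end{fact}

Parts (i) and (ii) follow by averaging over sign changes and permutations. For (iii), take a subgradient at $u$, sort its absolute values, and divide by $\|u\|$.

A \emph{counting function} is a nonincreasing step function $M:[0,\infty)\to[0,\infty)$ with bounded support. We think of $M(y)$ as the possibly fractional number of weights above $y$. It defines a nonincreasing vector $u(M)\in\R^n$ by
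\[
u(M)_i=\int_0^\infty\chi_i(M(y))\,dy,\qquad \chi_i(z)=\min\{1,\max\{0,z-i+1\}\}.
\]
For $N(y)=|\{a:w(a)>y\}|$, the vector $u(N)$ is the sorted weight vector. For $g_1\ge\dots\ge g_n\ge0$, the function $G=\sum_ig_i\chi_i$ is concave and nondecreasing on $[0,\infty)$, with $G(0)=0$, and
\begin{equation}\label{eq:layer}
\langle g,u(M)\rangle=\int_0^\infty G(M(y))\,dy .
\end{equation}
We have $G(cz)\le cG(z)$ for $c\ge1$. Taking $g$ to be a supporting vector at $u(M)$ gives the following.

\begin{fact}\label{fact:scale}
If $M\le cM'$ with $c\ge1$, then $\|u(M)\|\le c\|u(M')\|$ for every symmetric norm.
\end{fact}

We estimate $W$ by capture and recapture, as in \cite{BMP,FS}. We include the proof for its dependence on $\delta$.

\begin{lem}\label{lem:sum}
An $(\eps,\delta)$-estimate of $W$ can be computed from $O(K+\sqrt{nK})$ proportional samples.
\end{lem}
\begin{proof}
Let $r=\lceil C(K+\sqrt{nK})\rceil$ for a large constant $C$, and collect the distinct elements of $r$ samples in a set $T$. Elements of weight below $W/(4n)$ have total weight at most $W/4$. So, while $w(T)<W/4$, the next sample is a new element of weight at least $W/(4n)$ with probability at least $1/2$. Hence $w(T)/W\ge\min\{1/4,r/(16n)\}$, except with probability $e^{-r/8}\le\delta/2$.

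Let $Y$ count how many of $r$ further samples lie in $T$. Its mean is $rw(T)/W\ge CK/4$. By a Chernoff bound, $rw(T)/Y\in(1\pm\eps)W$ except with probability $\delta/2$.
\end{proof}

\section{Estimation of Symmetric Norms using Proportional Sampling}

We prove the following form of Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:work}
Let $\eps$ be at most a small absolute constant, $\delta\le1/10$ and $m\ge144K$. With probability at least $1-4\delta$, the output of Algorithm~\ref{alg:main} satisfies $\|\hat w\|\in(1\pm O(\eps))\|w\|$ for every symmetric norm with $\Gamma\le m/72$.
\end{thm}

\begin{algorithm}[h]
\caption{Norm Estimation using Proportional Sampling}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{VectorEstimator}{$n,m,\eps,\delta$}
\State Compute an $(\eps,\delta)$-estimate $\wt W$ of $W$ using Lemma~\ref{lem:sum}.
\State Draw $Q\sim\mathrm{Poisson}(m)$, and report failure if $Q>2m$.
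\State Take $Q$ fresh samples, and let $D$ be the set of distinct elements among them.
\State Let $\wt N(y)=\sum_{a\in D:\,w(a)>y}\big(1-e^{-mw(a)/\wt W}\big)^{-1}$ for $y\ge0$.
\State \textbf{return} $\hat w=u(\wt N)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We analyze the algorithm without the cutoff in Step 3, which applies with probability at most $e^{-m/3}\le\delta$. Scale the weights so that $W=m$. Number the elements of positive weight so that $w_1\ge\dots\ge w_{n_+}>0$. All sums over elements in this section range over these. The events $a\in D$ are independent and have probabilities $1-e^{-w_a}$. Define
\[
\xi_a=\frac{\mathbf 1[a\in D]}{1-e^{-w_a}}-1,\qquad \Delta(y)=\sum_{w_a>y}\xi_a .
\]
The variable $\xi_a$ equals $-1$ with probability $e^{-w_a}$ and $1/(e^{w_a}-1)$ otherwise. It has mean $0$ and variance $1/(e^{w_a}-1)$. If $\wt W$ were exact, $\wt N$ would be $N+\Delta$.

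Call a norm \emph{admissible} if $\Gamma\le m/72$. The first claim is the only place where we use this assumption.

\begin{claim}\label{claim:slope}
Let the norm be admissible, let $u\ge0$ be nonincreasing with $\|u\|_1\ge m/2$, and let $g$ be a supporting vector at $u$. For $1\le k\le i\le n$:
\begin{enumerate}
\item[(a)] if $u_i\le17L$, then $g_i\le\eps/L=1/\sqrt{KL}$;
\item[(b)] $g_i\le1$;
\item[(c)] if $u_{i-k+1}\le x$, then $\min\{kg_i^2,g_i\}\le10e^{x/16}/K$.
\end{enumerate}
\end{claim}
\begin{proof}
Suppose we raise the coordinates in a set $B$ to a common value, obtaining $v$ with $\langle g,v-u\rangle\ge z$. Then $\|v\|\ge(1+z)\|u\|$ and $\|v_{-B}\|\le\|u\|$. So $B$ is a block of $v$ with influence $\gamma\ge z/(1+z)$.

(a) Raise $u_i$ to $18L$. We may take $z=Lg_i$, and $p\le36L/m$. Thus $\min\{1,\gamma/\eps\}\le p\Gamma_1/L\le1/2$. This gives $\gamma\le\eps/2$ and $z\le\eps$.

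(b) If (a) does not apply, then $g_i\le1/u_i\le1$.

(c) Assume $g_i>0$ and let $k'=\min\{k,\lceil1/g_i\rceil\}$. By (b), $k'g_i\le2$. Raise coordinates $i-k'+1,\dots,i$ to $x+1$. We may take $z=k'g_i$, so $\gamma\ge k'g_i/3$. Also $p\le2(x+1)/m$. Therefore
\[
\ln(1+Kk'g_i^2/9)\le p\Gamma_2\le(x+1)/36 .
\]
The claim follows because $k'g_i^2\ge\min\{kg_i^2,g_i\}$.
\end{proof}

We next define two envelopes and a random variable, none of which depends on the norm. Let
\begin{align*}
V(y)&=\sum_{w_a>y}e^{-w_a/2}, & \sigma_1(y)&=\big(K(L+V(y))\big)^{-1/2},\\
R(y)&=\sum_{w_a>y}w_a, & \sigma_2(y)&=K^{-1/4}\big(K+R(y)\big)^{-3/4},
\end{align*}
and
\[
\Psi=\int_0^\infty\sigma_1(y)|\Delta(y)|\,dy+\sup_h\Big|\int_0^\infty h(y)\Delta(y)\,dy\Big| ,
\]
where the supremum is over nondecreasing functions $h$ with $0\le h\le\sigma_2$.

\begin{claim}\label{claim:psi}
With probability at least $1-\delta$, $\Psi=O(\eps)$.
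\end{claim}
\begin{proof}
Put $v_a=(1+1/w_a)e^{-3w_a/4}$. Considering the two values of $\xi_a$ and using $e^{w_a}-1\ge w_a$, we get
\begin{equation}\label{eq:xi}
\EE\big[\xi_a^2e^{w_a|\xi_a|/4}\big]\le e^{-3w_a/4}+e^{1/4}e^{-w_a}/w_a\le2v_a .
\end{equation}
Since $\sum_{w_a>y}v_a\le(1+1/y)e^{-y/4}V(y)$, we also have
\begin{equation}\label{eq:int}
\int_0^\infty\sigma_1(y)\Big(\sum_{w_a>y}v_a\Big)^{1/2}dy\le\frac1{\sqrt K}\int_0^\infty\sqrt{1+1/y}\;e^{-y/8}\,dy=O(K^{-1/2}).
\end{equation}

\emph{Expectation.} By \eqref{eq:xi} and \eqref{eq:int}, the first term of $\Psi$ has expectation $O(K^{-1/2})$. For the second term, write
\[
\int_0^\infty h\Delta=\sum_ac_aw_a\xi_a,\qquad c_a=\frac1{w_a}\int_0^{w_a}h .
\]
The $c_a$ are nonincreasing in $a$. With $s_a=w_1+\dots+w_a$, they satisfy $0\le c_a\le b_a:=K^{-1/4}(K+s_a)^{-3/4}$. For $j\ge0$, group together the indices with $2^jK\le K+s_a<2^{j+1}K$. By summation by parts, group $j$ contributes at most $2^{-3j/4}/K$ times the largest absolute partial sum of the $w_a\xi_a$ in that group. As $\mathrm{Var}(w_a\xi_a)\le w_a$, Doob's $L^2$ inequality bounds the expectation of this maximum by $2\sqrt{2^{j+1}K}$. Summing over $j$ gives $\EE\Psi=O(K^{-1/2})$.

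\emph{Concentration.} As a function of $\xi_a$, the variable $\Psi$ is Lipschitz with constant
\[
\ell_a=\int_0^{w_a}\sigma_1+w_ab_a\le\frac{2w_a}{\sqrt{KL}} .
\]
Minkowski's integral inequality and \eqref{eq:int} give $\sum_av_a(\int_0^{w_a}\sigma_1)^2=O(1/K)$. Since $v_aw_a^2\le2w_a$, we also have $\sum_av_aw_a^2b_a^2\le2K^{-1/2}\int_0^\infty(K+s)^{-3/2}ds=4/K$. Thus $\sum_av_a\ell_a^2=O(1/K)$.

Reveal $\xi_1,\xi_2,\dots$ in order. Because $\xi_a$ has mean zero and takes two values, the $a$-th increment of the Doob martingale of $\Psi$ is $d_a\xi_a$, where $d_a$ depends only on the past and $|d_a|\le\ell_a$. Let $\theta=\sqrt{KL}/8$, so that $\theta\ell_a\le w_a/4$. From $e^z\le1+z+z^2e^{|z|}/2$ and \eqref{eq:xi},
\[
\EE\, e^{\theta(\Psi-\EE\Psi)}\le\prod_a(1+\theta^2\ell_a^2v_a)\le e^{O(L)} .
\]
By Markov's inequality, $\Psi\le\EE\Psi+O(L/\theta)=O(\eps)$ with probability at least $1-e^{-L}$.
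\end{proof}

The heaviest elements are treated separately. Let $r\in\{0,\dots,n_+\}$ be the largest index with $\sum_{a\le r}e^{-w_a/2}\le\delta$. Let $y_0=w_{r+1}$, or $y_0=0$ if $r=n_+$. Let $\E$ be the event that $1,\dots,r\in D$. A union bound gives $\Pr[\E]\ge1-\delta$. These $r$ elements have weight at least $2L$, so on $\E$,
\begin{equation}\label{eq:top}
0\le\Delta(y)\le\sum_{w_a>y}2e^{-w_a}\le2\delta e^{-y/2}\qquad\text{for }y\ge y_0 .
\end{equation}

\begin{claim}\label{claim:env}
Assume $\E$. Let $s\in[0,1)$, $\lambda=1-s$, $M=N+s\Delta$ and $u=u(M)$, and suppose $\|u\|_1\ge m/2$. Let $g$ be a supporting vector of an admissible norm at $u$, and put $h(y)=g_{\lfloor M(y)\rfloor+1}$. Then
\[
h(y)=\begin{cases}O\big(e^{y/32}/\sqrt K\big)&\text{for }y\ge y_0,\\[2pt] O\big(\lambda^{-3/4}(\sigma_1(y)+\sigma_2(y))\big)&\text{for }y<y_0.\end{cases}
\]
\end{claim}
\begin{proof}
In $M$, element $a$ has multiplicity $1+s\xi_a\ge\lambda$. For $a\le r$ the multiplicity is at least $1$.

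\emph{Step 1: $y\ge y_0$.} By \eqref{eq:top}, $\lfloor M(y)\rfloor=N(y)$. If $N(y)=n$, then $h(y)=0$. Otherwise
\begin{equation}\label{eq:plusone}
u_{N(y)+1}\le y+\int_y^\infty\Delta(y')\,dy'\le y+1 ,
\end{equation}
and Claim~\ref{claim:slope}(b),(c) with $k=1$ give the first bound.

From now on $y<y_0$, so $r<n_+$. For a nonempty set $J$ of elements, let $n_J(x)=|\{a\in J:w_a\le x\}|$. Call a maximizer $x$ of $n_J(x)e^{-x/4}$ a \emph{peak} of $J$. It is the weight of some element of $J$. Since $\sum_{a\in J}e^{-w_a/2}=\frac12\int_0^\infty n_J(z)e^{-z/2}dz$, a peak satisfies
\begin{equation}\label{eq:peak}
n_J(x)\ge\tfrac12e^{x/4}\sum_{a\in J}e^{-w_a/2}.
\end{equation}

\emph{Step 2: $h(y)=O(1/\sqrt{KL})$.} As $M(y)\ge r$, it suffices to bound $g_{r+1}$. Let $x$ be a peak of $J=\{1,\dots,r+1\}$ and let $k=n_J(x)=r+1-N(x)$. By \eqref{eq:plusone}, $u_{r+2-k}\le x+1$. If $x\le16L$, Claim~\ref{claim:slope}(a) applies.

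If $x>16L$, then \eqref{eq:peak} and the maximality of $r$ give $k\ge\frac12\delta e^{x/4}\ge\frac12e^{3x/16}\ge2$. So $r\ge1$ and $k\le2r$. Since $u_r\ge w_r\ge1$ and $\langle g,u\rangle=1$, we get $kg_{r+1}\le2$. Claim~\ref{claim:slope}(c) now gives $kg_{r+1}^2=O(e^{x/16}/K)$. Hence $g_{r+1}^2=O(e^{-x/8}/K)=O(1/(KL))$.

This proves the claim when $\lambda V(y)\le L$, because then $L+V(y)\le2L/\lambda$.

\emph{Step 3: $\lambda V(y)>L$.} Let $i=\lfloor M(y)\rfloor+1$. We may assume $i\le n$. By concavity, $G(z)\ge h(y)\min\{z,M(y)\}$. So \eqref{eq:layer} gives
\begin{equation}\label{eq:mass}
1\ge h(y)\sum_{w_a>y}(1+s\xi_a)w_a\ge h(y)\lambda R(y).
\end{equation}
Let $x$ be a peak of $J=\{a:w_a>y\}$ and let $k=\lfloor\lambda n_J(x)\rfloor$. By \eqref{eq:peak} and $L\ge2$, we have $\lambda n_J(x)\ge1$, and hence $k\ge\frac14\lambda V(y)e^{x/4}$. Moreover $i-k>M(y)-\lambda n_J(x)\ge M(x)$, so $u_{i-k+1}\le x$. Claim~\ref{claim:slope}(c) gives
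\[
\min\{kh(y)^2,h(y)\}\le10e^{x/16}/K .
\]
If $x\ge4$, the definition of a peak gives $n_J(1)\le e^{-3/4}n_J(x)\le n_J(x)/2$. Then $R(y)\ge n_J(x)/2$, and $kh(y)\le2$ by \eqref{eq:mass}. So, whatever the value of $x$, one of the following holds.
\begin{itemize}
\item $kh(y)^2\le20e^{x/16}/K$. Then $h(y)^2\le80/(\lambda KV(y))\le160\sigma_1(y)^2/\lambda$.
\item $x<4$ and $h(y)\le13/K$. With \eqref{eq:mass}, this gives $h(y)\le14/(K+\lambda R(y))\le14\lambda^{-3/4}\sigma_2(y)$. \qedhere
\end{itemize}
\end{proof}

\paragraph{Correctness and Sample complexity bounds}
Assume that $\E$ holds, that $\Psi=O(\eps)$, that $\wt W\in(1\pm\eps)W$, and that the cutoff does not apply. Together these have probability at least $1-4\delta$, and none of them refers to a norm.

Let $u^s=u(N+s\Delta)$ for $s\in[0,1]$. This is a piecewise linear path, and $\|u^0\|_1=m$. Let $s^*\le1$ be the largest value such that $\|u^s\|_1\ge m/2$ on all of $[0,s^*]$. Fix an admissible norm and let $F(s)=\|u^s\|$, a Lipschitz function. For almost every $s<s^*$, $F$ is differentiable at $s$, and $N(y)+s\Delta(y)$ is not an integer wherever $\Delta(y)\ne0$. For such an $s$, take $g$ and $h$ as in Claim~\ref{claim:env}. The inequality $F(s')/F(s)\ge\langle g,u^{s'}\rangle$ is an equality at $s'=s$, so the two sides have equal derivatives there. By \eqref{eq:layer},
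\[
(\ln F)'(s)=\int_0^\infty h(y)\Delta(y)\,dy .
\]
Let $\beta=C(1-s)^{-3/4}$, where $C$ is the constant of Claim~\ref{claim:env}, and let $h_2=\min\{h,\beta\sigma_2\}$. Both $h$ and $\sigma_2$ are nondecreasing, so $h_2$ is too. The remainder $h-h_2$ lies in $[0,\beta\sigma_1]$ below $y_0$ and in $[0,h]$ from $y_0$ on. The definition of $\Psi$ and \eqref{eq:top} give
\[
|(\ln F)'(s)|\le\beta\Psi+O(K^{-1/2})\int_{y_0}^\infty e^{y/32-y/2}\,dy=O\big(\eps(1-s)^{-3/4}\big).
\]
Integrating, we get $\|u^{s^*}\|\in(1\pm O(\eps))\|w\|$ for every admissible norm.

For the $\ell_1$ norm, $\gamma=kp$ and so $\Gamma\le2K\le m/72$. This norm is therefore admissible, and $\|u^{s^*}\|_1>m/2$ when $\eps$ is small. By continuity, $s^*=1$.

Finally, $1-e^{-cz}$ lies between $1-e^{-z}$ and $c(1-e^{-z})$ for all $c,z>0$. Hence $\wt N\in(1\pm\eps)(N+\Delta)$ pointwise. Fact~\ref{fact:scale} gives $\|\hat w\|\in(1\pm\eps)\|u^1\|$ for every symmetric norm. This proves Theorem~\ref{thm:work}.

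The algorithm takes at most $2m+O(K+\sqrt{nK})$ samples. Dividing $\eps$ and $\delta$ by an absolute constant multiplies $L$, $K$ and $\Gamma$ by at most an absolute constant, since $\ln(1+cz)\le c\ln(1+z)$ for $c\ge1$. Theorem~\ref{thm:upper} follows by making this change and multiplying $m$ by a large constant. \qed

\section{Lower bound for Norm Estimation using Proportional Sampling}

In this section we prove Theorem~\ref{thm:lower}. Fix a symmetric norm and an algorithm that computes an $(\eps,\delta)$-estimate of it from $m$ samples. If two inputs have norms differing by a factor of at least $1+3\eps$, no output is correct for both.

\begin{claim}\label{claim:single}
We have $m\ge L/6$ and $m\ge\Gamma_1/12$.
\end{claim}
\begin{proof}
Suppose $u\ne0$ is obtained from $v$ by setting the weight of $a$ to zero, and $\|v\|\ge(1+3\eps)\|u\|$. On input $v$, all samples avoid $a$ with probability $(1+v(a)/\|u\|_1)^{-m}$. Conditioned on this, they are distributed as on input $u$, so the output is wrong for $v$ with probability at least $1-\delta$. Thus
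\begin{equation}\label{eq:miss}
m\,v(a)/\|u\|_1\ge\ln\big((1-\delta)/\delta\big)\ge L/2 .
\end{equation}
Taking $v=(3,1,0,\dots,0)$ and $v(a)=3$ gives $m\ge L/6$.

Now consider a block $\{a\}$ of an input $w$, with $\gamma>0$. If $p>1/2$, its term in $\Gamma_1$ is at most $2L\le12m$. Otherwise let $u=w_{-\{a\}}$, so that $\|w\|\ge(1+\gamma)\|u\|$. Obtain $v$ from $w$ by multiplying $w(a)$ by $\beta=\max\{1,3\eps/\gamma\}$. By convexity, $\|v\|\ge(1+\beta\gamma)\|u\|\ge(1+3\eps)\|u\|$. Since $v(a)/\|u\|_1\le2\beta p$, inequality \eqref{eq:miss} gives $m\ge\frac L{12p}\min\{1,\gamma/\eps\}$.
\end{proof}

Let $m'=8(m+L)$, which is $O(m)$ by Claim~\ref{claim:single}. The next claim describes deletions that the algorithm cannot reliably detect.

\begin{claim}\label{claim:delete}
Let $\nu>0$. In each of the following cases, $\|w\|\le e^{3\eps}\|w'\|$.
\begin{enumerate}
\item[(a)] $w'$ is obtained by zeroing $d$ elements of a block of $w$ of size $j$ and weight $x$. We have $\nu\|w'\|_1\ge m'$, and $\mu=\nu x$ satisfies $\min\{d\mu,\,d^2(e^\mu-1)/j\}\le L/2$.
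\item[(b)] The support of $w$ is partitioned into blocks, and $w'$ is obtained by zeroing the same fraction $\eta\le1/2$ of each block. We have $\nu\|w\|_1\ge m'$, $\nu\|w\|_\infty\le1/4$ and $16\eta^2\nu^2\|w\|_2^2\le L/2$.
\end{enumerate}
\end{claim}
\begin{proof}
Under $P_0$, each element $a$ appears an independent $\mathrm{Poisson}(\nu w(a))$ number of times. Under $P_1$, first choose the zeroed elements uniformly and independently in each affected block, which does not change $\|w'\|$. Then use the means $\nu w'(a)$ in case (a) and $\nu w'(a)/(1-\eta)$ in case (b). The total mean is always at least $m'$, so there are at least $m$ appearances except with probability $e^{-m'/8}\le\delta$. Order the appearances randomly, attach the weights $w(a)$, and run the algorithm on the first $m$. They are proportional samples from $w$ under $P_0$ and from $w'$ under $P_1$.

If $\|w\|>e^{3\eps}\|w'\|$, we obtain an event $T$ with $P_0(T)\le2\delta$ and $P_1(T)\ge1-2\delta\ge0.8$. Let $\Lambda=dP_1/dP_0$. By Cauchy--Schwarz, $0.64\le2\delta\,\EE_0\Lambda^2$. We show that $\ln\EE_0\Lambda^2\le L/2$. This is a contradiction, since $2\sqrt\delta<0.64$.

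Consider Poisson products with means $\mu_ar_a$ and $\mu_ar'_a$, and their likelihood ratios relative to the product with means $\mu_a$. Under the latter, the product of the two ratios has expectation $\exp(\sum_a\mu_a(r_a-1)(r'_a-1))$. We average this over two independent choices of the zeroed elements. In a block of size $j$, let $Z$ be the size of the intersection of the two zeroed $d$-subsets. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial \cite[Theorem~4]{H}, so
\[
\ln\EE e^{zZ}\le d\ln\big(1+(d/j)(e^z-1)\big)\le\min\{dz,\ d^2(e^z-1)/j\}\qquad(z\ge0).
\]
In case (a), $\EE_0\Lambda^2=\EE e^{\mu Z}$, and we are done. In case (b), a block of size $j$ and weight $x$ contributes the factor $\EE e^{z(Z-\eta^2j)}$, where $z=\nu x/(1-\eta)^2\le4\nu x\le1$. The logarithm of this factor is at most $\eta^2j(e^z-1-z)\le16\eta^2\nu^2jx^2$. Summing over the blocks gives at most $L/2$.
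\end{proof}

\begin{claim}\label{claim:block}
Every block with $kp\le1/2$ satisfies $\frac1p\min\{L,\ln(1+K\gamma^2/k)\}=O(m)$.
\end{claim}
\begin{proof}
Suppose first that $\gamma<6\eps$. Move the whole weight of the block onto one of its elements. This element has sampling probability $kp$, and influence at least $\gamma$ by Fact~\ref{fact:norm}(ii). So
\[
\frac1p\ln\Big(1+\frac{K\gamma^2}k\Big)\le\frac{K\gamma^2}{kp}\le\frac{36L}{kp}\min\Big\{1,\frac\gamma\eps\Big\}\le36\Gamma_1=O(m).
\]

Now let $\gamma\ge6\eps$, $\nu=2m'/W$ and $\mu=2m'p$. If $\mu>L/2$, then $L/p<4m'$ and we are done. Otherwise put $\alpha=\sqrt{L/(2(e^\mu-1))}$ and delete the block in steps. When $j$ elements remain, delete
\[
d=\min\big\{j,\ \max\{1,\lfloor\alpha\sqrt j\rfloor\}\big\}
\]
of them. The total weight stays at least $W/2$, so Claim~\ref{claim:delete}(a) applies to each step. Every step except the last has $d\ge\alpha\sqrt j/2$, and so decreases $\sqrt j$ by at least $\alpha/4$. Therefore
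\[
\gamma\le\ln\frac{\|w\|}{\|w_{-B}\|}\le3\eps\Big(1+\frac{4\sqrt k}\alpha\Big).
\]
Since $\gamma\ge6\eps$, we get $\gamma\le24\eps\sqrt k/\alpha$, that is, $K\gamma^2/k\le1152(e^\mu-1)$. Hence $\ln(1+K\gamma^2/k)\le1152\mu=O(mp)$.
\end{proof}

It remains to show that no symmetric norm avoids the cost of estimating $W$.

\begin{claim}\label{claim:sqrt}
We have $m=\Omega(\sqrt{nK})$.
\end{claim}
\begin{proof}
Let $n'$ be the largest power of two that is at most $n/2$. Then $n'\ge n/4\ge64K$. Among the powers of two in $[K,n']$, let $j$ maximize $\phi(j)/\sqrt j$. Put $x=4\phi(n')/\phi(j)$, so that $x\ge4$ and $jx^2\le16n'$. For $i\le j$, let $w^{(i)}$ have $i$ elements of weight $x$, $in'/j$ elements of weight $1$, and zeros elsewhere. Note that $\|w^{(j)}\|\ge x\phi(j)=4\phi(n')$.

\emph{Case $j<4K$.} The elements of weight $x$ form a block of $w^{(j)}$ with $\gamma\ge3/4$. Its total weight is $jx\le4\sqrt{n'j}\le n'$, so Claim~\ref{claim:block} applies. We have $K\gamma^2/j\ge9/64$ and $1/p\ge n'/x\ge\sqrt{n'K}/4$. This gives the claim.

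\emph{Case $j\ge4K$.} By the choice of $j$, $\phi(j/4)\le\phi(j)/2$. So $\|w^{(j/4)}\|\le x\phi(j/4)+\phi(n')\le3\phi(n')$. Decrease $i$ from $j$ to $j/4$ in steps of $\lceil20\eps j\rceil\le21\eps j$, with the last step possibly shorter. There are at most $3/(80\eps)+1\le1/(20\eps)$ steps. Each step deletes the same fraction $\eta\le84\eps\le1/2$ of both blocks.

Suppose that $m'\le c\sqrt{n'K}$, and let $\nu=4m'/n'$. For $j/4\le i\le j$ we have
\[
\nu\|w^{(i)}\|_1\ge m',\qquad \nu x\le16c,\qquad 16\eta^2\nu^2\|w^{(i)}\|_2^2\le16\eta^2\nu^2\cdot17n'=O(c^2L).
\]
If $c$ is a small enough absolute constant, Claim~\ref{claim:delete}(b) applies to each step. Then $4/3\le\|w^{(j)}\|/\|w^{(j/4)}\|\le e^{3/20}$, which is false.
\end{proof}

A block with $kp>1/2$ has $\frac1p\ln(1+K\gamma^2/k)\le2K\le\sqrt{nK}$. So Claims~\ref{claim:single}, \ref{claim:block} and \ref{claim:sqrt} together give $\sqrt{nK}+\Gamma^-=O(m)$. This proves Theorem~\ref{thm:lower}. \qed

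\section{Characterization of Sample Complexity for Moments and Other Norms}

We now evaluate the block density. By the triangle inequality and Fact~\ref{fact:norm}(ii), every block satisfies
\begin{equation}\label{eq:gamma}
\gamma\le\frac{x\phi(k)}{\|w\|}\le\frac{pn\phi(k)}{\phi(n)} .
\end{equation}
Using $\phi(k)\le k\phi(1)$, $\gamma^2\le\gamma$ and $\ln(1+z)\le z$, we obtain
\begin{equation}\label{eq:crude}
\Gamma\le2Kn\phi(1)/\phi(n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
By Theorems~\ref{thm:upper} and \ref{thm:lower}, it suffices to bound $\Gamma$ from above and $\Gamma^-$ from below.

\emph{Fixed $\eps$.} The upper bound is \eqref{eq:crude}. For the lower bound, take one element of weight $2\phi(n)/\phi(1)$ and $n-1$ elements of weight $1$. The heavy element has $\gamma\ge1/2$ and $1/p\ge n\phi(1)/(2\phi(n))$.

\emph{Orlicz norms.} Scale $w$ so that $\sum_af(w_a)=1$. Then $\|w\|=1$ and $W\le n/\phi(n)$. For a block, let $\beta=kf(x)$. For $c\ge1$ we have $cf(z)\le f(cz)\le c^qf(z)$. This gives $1-\beta\le\|w_{-B}\|\le(1-\beta)^{1/q}$, and so $\beta/q\le\gamma\le\beta$.

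With $z=x\phi(K)$, we get $K\gamma^2/k\le Kf(x)\le\max\{z,z^q\}$, and hence $\ln(1+K\gamma^2/k)\le qz$. By convexity, $\min\{1,f(x)/\eps\}\le x\phi(1/\eps)$. Since $1/p\le n/(x\phi(n))$, it follows that, for all $\eps$ and $\delta$,
\begin{equation}\label{eq:orlicz}
\Gamma\le\frac n{\phi(n)}\big(q\,\phi(K)+L\phi(1/\eps)\big).
\end{equation}
For the lower bound we use two inputs. The first has a block of $\lfloor K/2\rfloor$ elements of weight $1/\phi(K)$, so $\beta\in[1/4,1/2]$. The second has a single element of weight $1/\phi(1/\eps)$, so $\beta=\eps$. In both, give the remaining elements a common weight such that $\sum_af(w_a)=1$. This weight is at least $f^{-1}(1/(2n))\ge1/(2\phi(n))$, so $W\ge n/(4\phi(n))$. As $\gamma\ge\beta/q$, the two inputs show that $\Gamma^-$ matches the two terms of \eqref{eq:orlicz} up to factors depending on $q$.

\emph{Top-$r$ norm.} The upper bound is \eqref{eq:crude}. For the lower bound, take $k=\lceil K\rceil$ elements of weight $2r/k$ and give the rest weight $1$. This block has $\gamma\ge1/2$, $K\gamma^2/k\ge1/8$ and $1/p\ge nK/(2r)$.

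\emph{Lorentz norm.} Here $k^{1/t}\le\phi(k)\le tk^{1/t}$, so \eqref{eq:gamma} gives $\gamma\le tp\sqrt k\,n^{1-1/t}$. Using $\ln(1+z^2)\le z$, we get $\Gamma\le tn^{1-1/t}(L/\eps+\sqrt K)$. Both this and $\sqrt{nK}$ are $O(n^{1-1/t}L/\eps)$. For the lower bound, take one element of weight $1+\eps\phi(n)\le2\eps\phi(n)$ and $n-1$ elements of weight $1$. The norm is $(1+\eps)\phi(n)$, so the heavy element has $\gamma\ge\eps/2$ and $1/p\ge n^{1-1/t}/(2t\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
The $\ell_{t'}$ norm is the Orlicz norm with $f(x)=x^{t'}$, $q=t'$ and $\phi(z)=z^{1/t'}$. By \eqref{eq:orlicz}, for $1\le t'\le t$ its block density is at most $tn^{1-1/t'}(K^{1/t'}+L\eps^{-1/t'})$. This expression is convex in $1/t'$. So it is largest either at $t'=t$, or at $t'=1$, where it is at most $2tK$. Apply Theorem~\ref{thm:upper} with accuracy $\eps/(2t)$ and report $\|\hat w\|_{t'}^{t'}$ for each $t'$.

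Conversely, the $t$-th root of an $(\eps,\delta)$-estimate of $S_t$ is an $(\eps,\delta)$-estimate of $\|w\|_t$. The lower bound is therefore the Orlicz case of Theorem~\ref{thm:examples}, together with $K\le\sqrt{nK}$.
\end{proof}

\section{Conclusion}

One estimator of the sorted weight vector serves all symmetric norms under proportional sampling. In the range \eqref{eq:range} it is optimal up to a constant for every moment of order at least $1$, and for every symmetric norm when $\delta\le\eps^{\Omega(1)}$. For a general norm with constant $\delta$ and small $\eps$, a factor $O(\ln1/\eps)$ between our bounds remains open. It would also be interesting to find the corresponding characterization for hybrid sampling, where uniform samples are available as well.

\end{document}
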